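# Generalized Strong Vector Variational-Like Inequalities with Finitely Many Criteria under Pareto Quasimonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized strong vector variational-like inequalities on a weakly compact convex subset of a Banach space, with values in a finite-dimensional space ordered by a closed convex pointed cone. The data are norm continuous and satisfy the usual convexity assumptions, and the multifunction has compact, possibly nonconvex, values. We prove that Pareto quasimonotonicity yields a solution, and even a solution supported by a strictly positive functional. This condition is weaker than monotonicity, than pseudomonotonicity with respect to the Pareto order, and than the pseudomonotonicity used by Ceng, Lin, and Yao (2007), whose pseudomonotone existence theorem we recover from the one-dimensional case. The restriction on the dimension cannot be dropped: the result fails for values in any infinite-dimensional Banach lattice.

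## 1. Introduction and preliminaries

Vector variational inequalities go back to Giannessi [1]. Their weak form is well understood under generalized monotonicity; see, for example, [2, 3]. The strong form is harder, because the sets to which one would apply Fan's lemma need not be closed. Chen and Hou [4] singled out its solvability as an open problem.

Let $X$ and $Y$ be real Banach spaces, let $K\subseteq X$ be nonempty, closed, and convex, and let $C\neq\{0\}$ be a closed convex pointed cone in $Y$. We write $a\le_C b$ if $b-a\in C$, and $a\le_{C\setminus\{0\}}b$ if $b-a\in C\setminus\{0\}$. Convexity of a $Y$-valued map refers to $\le_C$. Put

$$C^*=\{\psi\in Y^*:\psi\ge 0\text{ on }C\},\qquad C^{\#}=\{\varphi\in Y^*:\varphi>0\text{ on }C\setminus\{0\}\}.$$

Let $T:K\to 2^{L(X,Y)}$ have nonempty values, and let $A:L(X,Y)\to L(X,Y)$, $h:K\to Y$, and $\eta:K\times K\to X$ be mappings. We use the abbreviation

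$$F(s,x,y)=\langle As,\eta(y,x)\rangle+h(y)-h(x).$$

**Definition 1.1.** (i) A point $x^*\in K$ solves the generalized strong vector variational-like inequality (*GSVVLI*) if, for some $s^*\in Tx^*$,

$$F(s^*,x^*,y)\not\le_{C\setminus\{0\}}0,\quad\forall y\in K.$$

(ii) It is a *proper solution* if, for some $s^*\in Tx^*$ and $\varphi\in C^\#$,

$$\varphi F(s^*,x^*,y)\ge 0,\quad\forall y\in K.$$

Every proper solution is a solution. If $T$ is single-valued, $A=I$, $h=0$, and $\eta(y,x)=y-x$, the problem is the strong vector variational inequality (*SVVI*).

**Definition 1.2.** Consider the following implications, each required for all $x,y\in K$, $s\in Tx$, and $t\in Ty$:

$$F(s,x,y)\not\le_{C\setminus\{0\}}0\ \Longrightarrow\ F(t,y,x)\le_C0,\tag{1.1}$$

$$F(s,x,y)\ge_{C\setminus\{0\}}0\ \Longrightarrow\ F(t,y,x)\le_{C\setminus\{0\}}0,\tag{1.2}$$

$$F(s,x,y)\ge_{C\setminus\{0\}}0\ \Longrightarrow\ F(t,y,x)\le_C0.\tag{1.3}$$

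We call $T$ *Pareto pseudomonotone* if (1.2) holds, and *Pareto quasimonotone* if (1.3) holds.

For notions of this kind see [5]. Since $C$ is pointed, (1.1) implies (1.2), which implies (1.3). For the *SVVI*, condition (1.2) is equivalent to

$$\langle Tx,y-x\rangle\not\le_{C\setminus\{0\}}0\ \Longrightarrow\ \langle Ty,y-x\rangle\not\le_{C\setminus\{0\}}0.$$

It holds for every monotone operator and, when $C=\mathbb R^m_+$, for every operator with pseudomonotone components. Condition (1.1) is much more restrictive. For $K=Y=\mathbb R^2$ and $C=\mathbb R^2_+$, it fails even for the constant operator $Tx=I$, as $y-x=(1,-1)$ shows.

**Definition 1.3.** The data are *admissible* if the following conditions hold, all in the norm topologies.

(H1) $A$ is continuous, and $h$ is convex and continuous.

(H2) For each $x\in K$, the map $\eta(\cdot,x)$ is affine and continuous, and $\eta(x,x)=0$. If $x_n\to x$, then $\eta(\cdot,x_n)\to\eta(\cdot,x)$ uniformly on bounded subsets of $K$.

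(H3) $T$ has compact values and is $H$-continuous, that is, continuous for the Hausdorff metric.

For a compact-valued $T$, $H$-continuity is equivalent to two properties of every convergent sequence $x_n\to x$. Each $s\in Tx$ is a limit of points $s_n\in Tx_n$, and each sequence $s_n\in Tx_n$ has a subsequence converging to a point of $Tx$. In particular, the graph of $T$ over a separable set is separable.

Fang and Huang [6] solved the *SVVI* for hemicontinuous operators satisfying (1.1) on bounded closed convex subsets of reflexive spaces. Ceng, Lin, and Yao obtained the following result for the *GSVVLI*.

**Theorem 1.4** ([7, Theorem 3.3]). *Let $X$ be reflexive, $K$ bounded, and $\operatorname{int}C\ne\emptyset$. Let $A$ be continuous and let $h$ be convex and weak-to-norm continuous. Suppose that $\eta(x,z)=\eta(x,y)+\eta(y,z)$ for all $x,y,z\in K$, and that each $\eta(\cdot,y)$ is affine and weak-to-norm continuous. If $T$ is compact-valued, $H$-uniformly continuous, and satisfies (1.1), then the GSVVLI has a solution.*

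Other existence results for the strong problem follow two main routes. One is scalarization by a strictly positive functional, under assumptions such as monotonicity that make the scalar problem solvable [8, 9]. The other assumes, directly or through strong semicontinuity, that the sets on which the inequality fails are open [6, 7, 10]. For scalar variational inequalities, quasimonotonicity suffices under mild continuity assumptions [11, 12]. We know of no earlier theorem that solves the strong vector problem on weakly compact convex sets under (1.2) or (1.3) and norm continuity alone.

In this paper we prove that admissible Pareto quasimonotone data have a proper solution whenever $K$ is weakly compact and $\dim Y<\infty$ (Theorem 3.6). For finite-dimensional $Y$, this improves Theorem 1.4 in three respects.

- Condition (1.1) is replaced by (1.3).
- Weak-to-norm continuity, uniform continuity, additivity of $\eta$, and the condition $\operatorname{int}C\neq\emptyset$ are removed. In particular, $\eta(y,x)=y-x$ is allowed; in Theorem 1.4 this choice forces $K$ to be norm compact.
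- The solution is proper.

Theorem 1.4, for arbitrary $Y$, follows from the case $\dim Y=1$ (Corollary 3.8). The supporting functional cannot in general be prescribed (Example 3.9). In every infinite-dimensional Banach lattice $Y$, existence fails even under (1.2) (Theorem 4.1). We do not treat merely hemicontinuous operators, and we do not classify the remaining infinite-dimensional cones.

The proof builds $2\dim Y+1$ finite covers of $K$, one after another. It then applies a finite-dimensional inequality in which the number of covers needed does not depend on the dimension of the domain.

## 2. A finite-dimensional inequality without monotonicity

We first recall two classical results. Here $\dim$ is the covering dimension, which agrees with the inductive dimensions on separable metric spaces.

**Lemma 2.1** ([13, Theorems 1.12.4 and 1.5.13]). *Let $G$ be a compact metric space.*

(i) *If a continuous map from $G$ to a compact metric space $Q$ has fibers of dimension at most $d$, then $\dim G\le\dim Q+d$.*

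(ii) *Let $S\subseteq G$ and $\dim S\le k$, where $k\ge0$. Any two disjoint closed subsets of $G$ lie, respectively, in disjoint open sets $G^+$ and $G^-$ such that $\dim\big(S\setminus(G^+\cup G^-)\big)\le k-1$.*

A *marked cover* of a compact convex set $E$ is a finite family of pairs $(U,q)$, where $U\subseteq E$ is closed, $q\in E$, and the interiors of the sets $U$ relative to $E$ cover $E$. Given marked covers $\mathcal U_1,\dots,\mathcal U_j$, put $P_0(z)=\emptyset$ and

$$P_j(z)=\bigcup\big\{\operatorname{co}\{q_1,\dots,q_j\}:(U_i,q_i)\in\mathcal U_i,\ z\in U_i,\ i=1,\dots,j\big\}.\tag{2.1}$$

The next theorem is a Ky Fan type inequality that uses one point from each cover, in the spirit of Gale's colorful KKM theorem [14]. The use of $d+1$ covers on a $d$-dimensional space comes from Ostrand [15].

**Theorem 2.2.** *Let $E\subseteq\mathbb R^n$ be nonempty, compact, and convex. Let $\Gamma:E\to2^{\mathbb R^l}$ be $H$-continuous, with nonempty compact convex values of dimension at most $d$. Let $f:E\times E\to\mathbb R^l$ be continuous, with $f(z,z)=0$ and with $\gamma\cdot f(z,\cdot)$ convex for all $z\in E$ and $\gamma\in\Gamma(z)$. Then, for any marked covers $\mathcal U_1,\dots,\mathcal U_{d+1}$ of $E$, there exist $z\in E$ and $y\in P_{d+1}(z)$ such that*

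$$\gamma\cdot f(z,y)\ge0,\quad\forall\gamma\in\Gamma(z).$$

*Proof.* Suppose not. The graph of $P_{d+1}$ is compact, so there is $\delta>0$ such that

$$\min_{\gamma\in\Gamma(z)}\gamma\cdot f(z,y)<-\delta,\quad\forall z\in E,\ y\in P_{d+1}(z).\tag{2.2}$$

Choose $R$ with $E\subseteq[-R+1,R-1]^n$. Let $Q=[-R,R]^n$, and let $\pi_E$, $\pi_Q$, and $\Pi_z$ be the Euclidean projections onto $E$, $Q$, and $\Gamma(z)$. The map $(z,\gamma)\mapsto\Pi_z\gamma$ is continuous. Hence

$$G=\{(u,\gamma):u\in Q,\ \gamma\in\Gamma(\pi_Eu)\}$$

is a retract of the product of $Q$ with a closed ball. By Brouwer's theorem, $G$ has the fixed point property. By Lemma 2.1(i), $\dim G\le n+d$.

*Step 1: a $d$-dimensional set of approximate solutions.* For $\sigma=(u,\gamma)\in G$, put

$$z(\sigma)=\pi_Eu,\qquad b(\sigma)=\operatorname*{argmin}_{y\in E}\big\{\gamma\cdot f(z(\sigma),y)+|y-z(\sigma)|^2\big\},\qquad e(\sigma)=u-b(\sigma).$$

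The minimizer is unique, so these maps are continuous. If $e(\sigma)=0$, then $u=z(\sigma)=b(\sigma)$. Comparing $u$ with $u+\tau(y-u)$ and using convexity gives

$$0\le\tau\,\gamma\cdot f(u,y)+\tau^2|y-u|^2,\quad\forall y\in E,\ \tau\in(0,1].$$

Thus $\gamma\cdot f(z(\sigma),\cdot)\ge0$ on $E$. By compactness, there is $\varepsilon\in(0,1)$ such that

$$\max_i|e_i(\sigma)|\le\varepsilon\ \Longrightarrow\ \gamma\cdot f(z(\sigma),y)>-\delta,\quad\forall y\in E.\tag{2.3}$$

Apply Lemma 2.1(ii) successively for $i=1,\dots,n$. We obtain disjoint open sets $G_i^+\supseteq\{e_i\ge\varepsilon\}$ and $G_i^-\supseteq\{e_i\le-\varepsilon\}$ such that the compact set

$$\Sigma=G\setminus\bigcup_{i=1}^n(G_i^+\cup G_i^-)$$

has dimension at most $d$. Every $\sigma\in\Sigma$ satisfies the premise of (2.3). Define $\chi:G\to\mathbb R^n$ by

$$\chi_i(\sigma)=\operatorname{dist}(\sigma,G\setminus G_i^+)-\operatorname{dist}(\sigma,G\setminus G_i^-).$$

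Then $\chi^{-1}(0)=\Sigma$. Moreover, $\chi_i>0$ where $u_i=R$, and $\chi_i<0$ where $u_i=-R$.

*Step 2: a continuous map $y:\Sigma\to E$ with $y(\sigma)\in P_{d+1}(z(\sigma))$.* Since $\dim\Sigma\le d$, there is a finite open cover $\{O_i\}$ of $\Sigma$, of multiplicity at most $d+1$, such that each $z(O_i)$ lies in a member of every $\mathcal U_j$. Take a subordinate partition of unity $\{\rho_i\}$. For each nonempty set $J$ of indices, put

$$\theta_J=\max\Big\{0,\ \min_{i\in J}\rho_i-\max_{i\notin J}\rho_i\Big\},$$

where a maximum over no indices is $0$.

At a given $\sigma$, the sets $J$ with $\theta_J(\sigma)>0$ are nested and have at most $d+1$ elements. One of them is $\{i:\rho_i(\sigma)>0\}$. For $|J|\le d+1$, choose $(U_J,q_J)\in\mathcal U_{|J|}$ with $z(\bigcap_{i\in J}O_i)\subseteq U_J$. Distinct nested sets have distinct cardinalities, so

$$y(\sigma)=\sum_{|J|\le d+1}\theta_J(\sigma)q_J\Big/\sum_{|J|\le d+1}\theta_J(\sigma)$$

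has the required property.

*Step 3: a fixed point.* Let $\sigma_0\in\Sigma$. By (2.2), there is $\gamma_0\in\Gamma(z(\sigma_0))$ such that $(\Pi_{z(\sigma)}\gamma_0)\cdot f(z(\sigma),y(\sigma))<-\delta$ for all $\sigma\in\Sigma$ near $\sigma_0$. A partition of unity therefore gives a continuous $\beta:\Sigma\to\mathbb R^l$ with

$$\beta(\sigma)\in\Gamma(z(\sigma)),\qquad\beta(\sigma)\cdot f(z(\sigma),y(\sigma))<-\delta.\tag{2.4}$$

Extend $\beta$ continuously to $G$ by Tietze's theorem, taking $\beta=0$ if $\Sigma$ is empty. The map

$$\sigma=(u,\gamma)\longmapsto\big(u',\Pi_{\pi_Eu'}\beta(\sigma)\big),\qquad u'=\pi_Q(u-\chi(\sigma)),$$

sends $G$ continuously into itself, and so has a fixed point $\sigma=(u,\gamma)$. The signs of $\chi$ on the faces of $Q$ force $u$ into the interior of $Q$. Hence $\chi(\sigma)=0$, so $\sigma\in\Sigma$ and $\gamma=\beta(\sigma)$. Now (2.4) contradicts (2.3). □

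## 3. Solvability of the *GSVVLI* with Pareto quasimonotonicity

We argue by contradiction. **In Lemmas 3.1–3.5 we assume that $m=\dim Y<\infty$, that $K$ is weakly compact, that the data are admissible and satisfy (1.3), and that there is no proper solution.**

We begin with some elementary facts. The set $\eta(K,x)$ is bounded, because $K$ is bounded and $\eta(\cdot,x)$ is affine and continuous. Consequently, if $x_n\to x$ and $s_n\to s$, then $F(s_n,x_n,\cdot)\to F(s,x,\cdot)$ uniformly on $K$. Continuous convex real functions on $K$ are weakly lower semicontinuous. Thus, if also $y_n\rightharpoonup y$, then

$$\psi F(s,x,y)\le\liminf_n\psi F(s_n,x_n,y_n),\quad\forall\psi\in C^*.\tag{3.1}$$

Next, $C=\{c:\psi(c)\ge0\text{ for all }\psi\in C^*\}$, and $C^*$ spans $Y^*$. Hence order intervals are bounded. Also, a convex $Y$-valued map on an open convex subset of a Euclidean space is locally Lipschitz and is differentiable on a dense set.

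Finally, we have the following separation property.

**(S)** If $W\subseteq Y$ is a closed convex cone and $W\cap(-C)=\{0\}$, then some $\varphi\in C^\#$ is nonnegative on $W$.

Indeed, it suffices to separate $W$ strictly from the compact convex set $-\operatorname{co}\{c\in C:\|c\|=1\}$.

**Lemma 3.1.** *There is a nonempty separable closed convex set $K_0\subseteq K$ on which the problem has no proper solution.*

*Proof.* Start with a singleton $K_1\subseteq K$, and suppose that a separable $K_j$ has been chosen. The quadruples $(x,s,\psi,r)$ with $x\in K_j$, $s\in Tx$, $\psi\in C^*$, and $r\in\mathbb R$ form a separable metric space. In it, the sets $\{\psi F(s,x,y)<r\}$, $y\in K$, are open, so countably many of them have the same union. Let $K_{j+1}$ be the closed convex hull of $K_j$ and the corresponding points $y$. Put $K_0=\operatorname{cl}\bigcup_{j\ge1}K_j$.

Let $x\in K_0$, $s\in Tx$, and $\varphi\in C^\#$. There are $y\in K$ and $r<0$ with $\varphi F(s,x,y)<r$. Choose $x_n\in\bigcup_{j\ge1} K_j$ and $s_n\in Tx_n$ with $x_n\to x$ and $s_n\to s$. For large $n$ we have $\varphi F(s_n,x_n,y)<r$, and hence $\varphi F(s_n,x_n,y_n)<r$ for some $y_n\in K_0$. A subsequence of $(y_n)$ converges weakly to some $y_0\in K_0$. By (3.1), $\varphi F(s,x,y_0)\le r<0$. □

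We replace $K$ by $K_0$, so that the weak topology of $K$ is metrizable. Fix a norm dense sequence $(a_k)$ in $K$, and put

$$a=\sum_{k\ge1}2^{-k}a_k,\qquad K^\circ=\{\tau a+(1-\tau)x:0<\tau\le1,\ x\in K\}.$$

The set $K^\circ$ is convex and norm dense in $K$. Give $K\times K$ the weak topology in the first factor and the norm topology in the second. By (3.1) and (H3), the Minty relation

$$M_0=\{(x,y)\in K\times K:F(t,y,x)\le_C0,\ \forall t\in Ty\}$$

is closed.

The next lemma adapts the inner point argument of Hadjisavvas and Schaible [11]. It uses order subgradients, as in Valadier [16]; we construct the one that we need.

**Lemma 3.2.** *If $x\in K$, $s\in Tx$, $y\in K^\circ$, and $F(s,x,y)\ge_C0$, then $(x,y)\in M_0$.*

*Proof.* Put $g=F(s,x,\cdot)$, $V_n=\operatorname{span}\{a_k-y:k\le n\}$, and $V=\bigcup_nV_n$. For each $k$, we can write $y=\varepsilon a_k+(1-\varepsilon)x'$ with $0<\varepsilon<1$ and $x'\in K$. Hence $K\cap(y+V_n)$ is a neighborhood of $y$ in $y+V_n$.

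The restriction of $g$ to this set is Lipschitz near $y$. Let $\zeta_n:V_n\to Y$ be a limit of its derivatives at points tending to $y$. By convexity, $g(y+v)-g(y)\ge_C\zeta_nv$ whenever $v\in V_n$ and $y+v\in K$. For fixed $v\in V$, apply this to $\pm\tau v$ with $\tau>0$ small. It follows that $\zeta_nv$ stays in a fixed order interval for large $n$. A diagonal subsequence therefore yields a linear map $\zeta:V\to Y$ with

$$g(y+v)\ge_Cg(y)+\zeta v\quad\text{whenever }v\in V,\ y+v\in K.\tag{3.2}$$

Suppose that $\zeta(V)\cap C=\{0\}$. By (S), some $\varphi\in C^\#$ vanishes on the subspace $\zeta(V)$. Then (3.2) gives $\varphi g(a_k)\ge0$ for all $k$, and so $\varphi g\ge0$ on $K$. This makes $x$ a proper solution, which has been excluded.

Thus $\zeta v\in C\setminus\{0\}$ for some $v\in V$. For small $\tau>0$, (3.2) gives $g(y+\tau v)\in C\setminus\{0\}$. By (1.3), $(x,y+\tau v)\in M_0$. Since $M_0$ is closed, $(x,y)\in M_0$. □

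We now enlarge $M_0$ by prolonging segments. For $k\ge0$, let $M_{k+1}$ be the closure of

$$M_k\cup\big\{(x,y)\in K\times K^\circ:(x,\,y+\mu(x-y))\in M_k\text{ for some }\mu\in[0,1)\big\}.$$

**Lemma 3.3.** *Let $k\ge0$ and $(x,w)\in M_k$. Then:*

(i) *$(w+\nu(x-w),w)\in M_0$ for some $\nu\in(0,1]$;*

(ii) *$F(t,w,u)\ge_C0$ whenever $t\in Tw$, $u\in K$, and $w=u+\mu(x-u)$ with $0<\mu<1$.*

*Proof.* We first show that (i) implies (ii). Put $w'=w+\nu(x-w)$. Then $w=\theta w'+(1-\theta)u$, where $\theta=\mu/(\mu+\nu(1-\mu))\in(0,1)$. Therefore

$$0=F(t,w,w)\le_C\theta F(t,w,w')+(1-\theta)F(t,w,u)\le_C(1-\theta)F(t,w,u).$$

We prove (i) by induction. For $k=0$, take $\nu=1$. Suppose that the lemma holds for $k$, and let $(x,y)\in M_{k+1}\setminus M_k$. There are $x_n\rightharpoonup x$, points $y_n\in K^\circ$ with $y_n\to y$, and $\mu_n\in[0,1)$ such that

$$(x_n,w_n)\in M_k,\qquad w_n=y_n+\mu_n(x_n-y_n).$$

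We may assume that $\mu_n\to\mu$. If $\mu=0$, then $w_n\to y$ in norm, which gives $(x,y)\in M_k$. Hence $\mu>0$.

By (ii), $F(t,w_n,y_n)\ge_C0$ for large $n$ and all $t\in Tw_n$. Lemma 3.2 gives $(w_n,y_n)\in M_0$. Since $w_n\rightharpoonup y+\mu(x-y)$, we obtain $(y+\mu(x-y),y)\in M_0$. □

For a set $P$ and a point $q$ in a vector space, write

$$[P,q]=\{q\}\cup\{\lambda y+(1-\lambda)q:y\in P,\ 0\le\lambda\le1\}.$$

**Lemma 3.4.** *Let $x\in K$ and $k\geq0$. Let $P\subseteq K^\circ$ be norm compact, possibly empty, with $(\{x\}\times P)\cap M_{k+1}=\emptyset$. Then there exist $q\in K^\circ$ and a weak neighborhood $U$ of $x$ in $K$ such that $(U\times[P,q])\cap M_k=\emptyset$.*

*Proof.* Fix $s\in Tx$ and put $g=F(s,x,\cdot)$. By Lemma 3.2, $g(P)\cap C=\emptyset$. We first find $p\in K$ such that

$$g(u)\notin C,\quad\forall u\in[P,p].\tag{3.3}$$

Since $g$ is convex, the set

$$W=\operatorname{cl}\{\alpha g(y)+c:\alpha>0,\ y\in K,\ c\in C\}$$

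is a closed convex cone. As $x$ is not a proper solution, (S) gives $c_0\in C\setminus\{0\}$ with $-c_0\in W$. The compact set $[g(P),-c_0]$ misses $C$. Hence so does $[g(P),e]$ for some $e=\alpha g(p)+c$ close to $-c_0$, where $\alpha>0$, $p\in K$, and $c\in C$.

For $u=\lambda y+(1-\lambda)p\in[P,p]$, we have $g(u)\le_C\lambda g(y)+(1-\lambda)e/\alpha$. The right side is a positive multiple of a point of $[g(P),e]$, so (3.3) follows. Here and below, terms involving points of $P$ are omitted, and their coefficients are $0$, if $P$ is empty.

Put $p_\tau=x+\tau(p-x)$. We claim that $\{x\}\times[P,p_\tau]$ misses $M_k$ for some $\tau\in(0,1)$. Otherwise there are $\tau_n\downarrow0$, $y_n\in P$, and $\lambda_n\in[0,1]$ with

$$(x,w_n)\in M_k,\qquad w_n=\lambda_ny_n+(1-\lambda_n)p_{\tau_n}.$$

We may assume that $\lambda_n\to\lambda$ and $y_n\to y\in P$.

If $\lambda>0$, then $(x,\lambda y+(1-\lambda)x)\in M_k$. This gives $(x,y)\in M_{k+1}$, contrary to the hypothesis.

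If $\lambda=0$, put $\kappa_n=\lambda_n+(1-\lambda_n)\tau_n$, so that $0<\kappa_n\to0$. Then

$$w_n=x+\kappa_n(u_n-x),\qquad u_n=\kappa_n^{-1}\big(\lambda_ny_n+(1-\lambda_n)\tau_np\big)\in[P,p].$$

In particular, $w_n\to x$ in norm. Choose $t_n\in Tw_n$ with $t_n\to s$, and pass to a subsequence with $u_n\to u\in[P,p]$. By Lemma 3.3(ii), $F(t_n,w_n,u_n)\in C$ for large $n$. Hence $g(u)\in C$, contrary to (3.3). This proves the claim.

The set $\{x\}\times[P,p_\tau]$ is compact and $M_k$ is closed. So $U\times[P,q]$ misses $M_k$ for some weak neighborhood $U$ of $x$ and every $q\in K$ sufficiently close to $p_\tau$ in norm. We can choose such a $q$ in $K^\circ$. □

Now let $E\subseteq K^\circ$ be a polytope and put $Z=\operatorname{span}(E-E)$. For $z\in E$ and $s\in Tz$, there is a unique $\ell_{z,s}\in L(Z,Y)$ such that

$$\langle As,\eta(y,z)\rangle=\ell_{z,s}(y-z),\quad\forall y\in E.$$

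It depends continuously on $(z,s)$. Therefore

$$\Gamma(z)=\operatorname{co}\{(\psi\circ\ell_{z,s},\psi):s\in Tz,\ \psi\in C^*,\ \|\psi\|\le1\}\subseteq Z^*\times Y^*\tag{3.4}$$

defines an $H$-continuous multifunction with compact convex values.

**Lemma 3.5.** *For every $z\in E$, the linear span of $\Gamma(z)$ has dimension at most $2m$.*

*Proof.* Linear independence persists under small perturbations. By $H$-continuity, it is thus enough to consider points $z$ in the relative interior of $E$ at which $h|_E$ has a derivative $h'(z)$. Put $D_s=\ell_{z,s}+h'(z)$ for $s\in Tz$.

Let $s,s'\in Tz$ and $D_sv=0$. For small $\tau>0$, the point $y_\tau=z+\tau v$ lies in $E$, and $F(s,z,y_\tau)\ge_C\tau D_sv=0$. By Lemma 3.2, $(z,y_\tau)\in M_0$. This means that

$$\ell_{y_\tau,t}(v)+\tau^{-1}\big(h(y_\tau)-h(z)\big)\in C,\quad\forall t\in Ty_\tau.$$

Letting $\tau\to0$ and $t\to s'$, we get $D_{s'}v\in C$. The same argument applies to $-v$, so $D_{s'}v=0$.

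Thus the operators $D_s$, $s\in Tz$, all have the same kernel $Z_0$, of codimension at most $m$. Finally,

$$(\psi\circ\ell_{z,s},\psi)=(\psi\circ D_s,0)+(-\psi\circ h'(z),\psi).$$

The first summand lies in $Z_0^\perp\times\{0\}$, and the second lies in a fixed subspace of dimension $m$. □

We can now prove the main result. The successive formation of cones over compact sets resembles the construction in Uspenskij's selection theorem [17].

**Theorem 3.6.** *Let $K$ be a nonempty weakly compact convex subset of a real Banach space $X$. Let $Y$ be finite-dimensional and ordered by a closed convex pointed cone $C$. If the data are admissible and $T$ is Pareto quasimonotone, then there exist $x^*\in K$, $s^*\in Tx^*$, and $\varphi\in C^\#$ such that*

$$\varphi\big(\langle As^*,\eta(y,x^*)\rangle+h(y)-h(x^*)\big)\ge0,\quad\forall y\in K.$$

*In particular, the GSVVLI has a solution.*

*Proof.* Suppose that there is no proper solution. By Lemma 3.1 we may assume that $K$ is separable, and Lemmas 3.2–3.5 apply. Put $N=2m+1$. We construct marked covers $\mathcal U_1,\dots,\mathcal U_N$ of $K$ in its weak topology, with all marked points in $K^\circ$, such that the sets (2.1) satisfy

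$$(\{z\}\times P_j(z))\cap M_{N-j}=\emptyset,\quad\forall z\in K,\ j=0,\dots,N.\tag{3.5}$$

This is trivial for $j=0$. Suppose that it holds for $j-1$, and let $x\in K$. The set $P_{j-1}(x)$ is a finite union of polytopes in $K^\circ$. Lemma 3.4 gives $q_x\in K^\circ$ and a weak neighborhood $U_x$ of $x$ with

$$\big(U_x\times[P_{j-1}(x),q_x]\big)\cap M_{N-j}=\emptyset.$$

Shrink $U_x$ to a weakly closed neighborhood of $x$ that misses every set of the earlier covers not containing $x$. Then $P_{j-1}(z)\subseteq P_{j-1}(x)$ for all $z\in U_x$. By weak compactness, finitely many pairs $(U_x,q_x)$ form a marked cover $\mathcal U_j$, and (3.5) holds for $j$.

By (3.5) with $j=N$ and Lemma 3.2,

$$F(s,z,y)\notin C,\quad\forall z\in K,\ s\in Tz,\ y\in P_N(z).\tag{3.6}$$

Let $E\subseteq K^\circ$ be the convex hull of all the marked points. The weak and norm topologies agree on $E$, so the covers restrict to marked covers of $E$. Apply Theorem 2.2 with $d=2m$, with $\Gamma$ given by (3.4), and with

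$$f(z,y)=(y-z,\ h(y)-h(z))\in Z\times Y.$$

The dimension hypothesis is Lemma 3.5. The convexity hypothesis holds because the second component of each element of $\Gamma(z)$ lies in $C^*$.

We obtain $z\in E$ and $y\in P_N(z)$ with $\psi F(s,z,y)\ge0$ for all $s\in Tz$ and $\psi\in C^*$. Thus $F(s,z,y)\in C$, contrary to (3.6). □

The usual truncation argument gives a version for unbounded sets. Put $B_r=\{x\in X:\|x\|\le r\}$.

**Theorem 3.7.** *Let $\dim Y<\infty$, let the data be admissible, and let $T$ be Pareto quasimonotone. Suppose that, for some $r>0$:*

(i) *$K\cap B_r$ is nonempty and weakly compact;*

(ii) *for every $x\in K$ with $\|x\|=r$ and every $s\in Tx$, there is $y\in K$ with $\|y\|<r$ and $F(s,x,y)\le_C0$.*

*Then the GSVVLI has a proper solution.*

*Proof.* Apply Theorem 3.6 on $K\cap B_r$. The convex function $\varphi F(s^*,x^*,\cdot)$ is nonnegative there. It vanishes at a point of norm less than $r$: take $x^*$ if $\|x^*\|<r$, and the point given by (ii) otherwise. This point is a local, and hence global, minimizer on $K$. □

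**Corollary 3.8.** *Theorem 1.4, with $Y$ an arbitrary Banach space, follows from the case $\dim Y=1$ of Theorem 3.6.*

*Proof.* Fix $x_0\in K$ and put $p=\eta(\cdot,x_0)$. Then $\eta(y,x)=p(y)-p(x)$, and the data are admissible. The image of $K$ under $(p,h)$ is norm compact. Lift a countable dense subset of this image to $K$, and let $K_0$ be the closed convex hull of the lifted points. Then $K_0$ is separable and weakly compact, and $(p,h)(K_0)=(p,h)(K)$.

The vectors $F(s,x,y)$ with $x,y\in K_0$ and $s\in Tx$ lie in a separable subspace $Y_0$. The open sets $\{\psi>0\}$, with $\psi\in C^*$ and $\|\psi\|\le1$, cover $(C\cap Y_0)\setminus\{0\}$. Choose a countable subcover given by functionals $\psi_j$. Then $\varphi=\sum_j2^{-j}\psi_j\in C^*$ is positive on that set.

If $\varphi F(s,x,y)>0$, then $F(s,x,y)\notin-C$, and (1.1) gives $\varphi F(t,y,x)\le0$. Hence Theorem 3.6 applies on $K_0$ to the scalar data $\{\varphi\circ As:s\in Tx\}$, $I$, $\varphi\circ h$, and $\eta$. We obtain $x^*\in K_0$ and $s^*\in Tx^*$ with $\varphi F(s^*,x^*,y)\ge0$ for all $y\in K_0$. Thus $F(s^*,x^*,y)\not\le_{C\setminus\{0\}}0$ on $K_0$. Since $F$ depends on $y$ only through $(p(y),h(y))$, the same holds on $K$. □

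**Example 3.9.** The functional in Theorem 3.6 cannot be prescribed. Consider the *SVVI* on the closed unit ball $K$ of $\ell_2$, with $Y=\mathbb R^2$, $C=\mathbb R^2_+$, and

$$\langle Tx,v\rangle=\Big(\alpha(x)\sum_k2^{-k}x_kv_k,\ -\sum_k2^{-k}v_k\Big),\qquad\alpha(x)=\frac1{\|x\|_\infty+1-\|x\|}.$$

The operator $T$ is continuous. Each component is a monotone operator multiplied by a positive function, so (1.2) holds.

Suppose that $x$ is a proper solution with $\varphi=(1,1)$. Then $x$ minimizes on $K$ the nonzero linear functional with coefficients $2^{-k}(\alpha(x)x_k-1)$. Hence $\|x\|=1$, and these coefficients equal $-\mu x_k$ for some $\mu>0$. Thus $x_k=(\alpha(x)+2^k\mu)^{-1}$. This gives $\|x\|_\infty=x_1<1/\alpha(x)=\|x\|_\infty$, a contradiction.

## 4. Unsolvability of the *GSVVLI* with infinitely many criteria

In this section we show that Theorem 3.6 needs its restriction on $Y$.

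**Theorem 4.1.** *Let $Y$ be an infinite-dimensional Banach lattice with positive cone $C$, and let $K$ be the closed unit ball of $\ell_2$. Let $A=I$, $h=0$, and $\eta(y,x)=(\kappa_k(y_k-x_k))_k$, where $0<\kappa_k\le1$. There is a Lipschitz, Pareto pseudomonotone map $T:K\to L(\ell_2,Y)$ for which the GSVVLI has no solution.*

*Proof.* Every infinite-dimensional Archimedean vector lattice contains an infinite sequence of pairwise disjoint nonzero positive elements [18, Section 26]. Choose such a sequence $(u_j)$ of unit vectors in $Y$. By disjointness, an absolutely convergent series $\sum c_ju_j$ lies in $C$ exactly when all $c_j\ge0$, and it vanishes exactly when all $c_j=0$.

Let $x^-$ denote the negative part of $x\in\ell_2$, and put

$$\rho(x)=1-\|x^-\|,\qquad\beta_k(x)=\max\{0,-x_k-\rho(x)\},$$

$$\langle Tx,v\rangle=\sum_k2^{-k}v_k\big(\rho(x)u_{2k}-\beta_k(x)u_{2k-1}\big).$$

Then $\|Tx-Tx'\|\le3\|x-x'\|$. Write $F(x,y)=F(Tx,x,y)$ and $v=y-x$. We have

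$$F(x,y)\in C\iff\rho(x)v_k\ge0\ \text{ and }\ \beta_k(x)v_k\le0\quad\text{for all }k.\tag{4.1}$$

To verify (1.2), let $F(x,y)\in C\setminus\{0\}$, so that $v\ne0$. If $\rho(x)=0$, then $x\le0$, $\|x\|=1$, and $\beta_k(x)=-x_k$. By (4.1), $x_kv_k\ge0$ for all $k$. This gives $\|y\|^2\ge1+\|v\|^2>1$, which is impossible.

Hence $\rho(x)>0$, and (4.1) gives $v\ge0$ and $\beta_k(x)v_k=0$ for all $k$. Since $y\ge x$, we have $\rho(y)\ge\rho(x)$ and $\beta_k(y)\le\beta_k(x)$. Therefore

$$F(y,x)=-\rho(y)\sum_k2^{-k}\kappa_kv_ku_{2k}\le_{C\setminus\{0\}}0.$$

It remains to find, for each $x\in K$, a point $y\in K$ with $F(x,y)\le_{C\setminus\{0\}}0$. Let $(e_k)$ be the standard basis of $\ell_2$.

- If $\rho(x)=0$, take $y=0$. Then $F(x,y)=-\sum_k2^{-k}\kappa_kx_k^2u_{2k-1}$.
- If $\rho(x)>0$ and some $x_k>0$, take $y=x-x_ke_k$.
- If $\rho(x)>0$ and $x\le0$, then $\|x\|=1-\rho(x)$. Choose $k$ with $|x_k|\le\rho(x)$, and take $y=x-\rho(x)e_k$.

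In the last two cases $y\in K$ and $\beta_k(x)=0$, so $F(x,y)$ is a negative multiple of $u_{2k}$. □

With $\kappa_k=1$, this is an *SVVI*. With $\kappa_k=2^{-k}$ and $Y=\ell_\infty$, all hypotheses of Theorem 1.4 hold except that (1.1) is replaced by (1.2).

Together, Theorems 3.6 and 4.1 settle the question for a Banach lattice $Y$ ordered by its positive cone. Every admissible Pareto quasimonotone *GSVVLI* with values in $Y$ on a nonempty weakly compact convex set is solvable if and only if $\dim Y<\infty$. The same equivalence holds for Pareto pseudomonotone problems.
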